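# On Explaining Trained Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Recognizing an abductive explanation (AXp) of a Random Forest (RF) is known to be $\mathrm{D^P}$-complete. The known proofs assemble a forest by hand from a formula, whereas real forests come from a randomized learning algorithm. It is therefore natural to ask whether training avoids the hard cases. This paper shows that it does not. If polynomially many trees are trained to tell horizontal bars from vertical bars, then recognizing the AXps of one fixed prediction is almost surely $\mathrm{D^P}$-hard. This holds for Breiman's algorithm, with any amount of feature sampling and any depth limit above one, and more generally for every symmetric learner that takes its leaf labels from the data and beats chance. The complete reason of the same prediction requires monotone circuits of exponential size. With nine classes, computing even one AXp of the trained forest is almost surely NP-hard.

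## 1 Introduction

As Machine Learning (ML) models take part in more consequential decisions, their predictions increasingly need justifications that can be checked. Heuristic explainers [Ribeiro et al., 2018] give no guarantee of correctness. Formal approaches compute PI-explanations [Shih et al., 2018], also called abductive explanations (AXps) [Ignatiev et al., 2019]. These are minimal sets of features whose values force the prediction.

For Random Forests (RFs) [Breiman, 2001], Izza and Marques-Silva [2021] proved that recognizing an AXp is $\mathrm{D^P}$-complete. Related queries were classified by Audemard et al. [2022]. Ordyniak et al. [2024] and Bassan et al. [2025] showed that such queries stay hard for trees of constant size. Most recently, Amadori et al. [2026] proved $\mathrm{D^P}$-hardness with two tests per tree, for interval explanations that coincide with AXps on Boolean features.

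In all of this work the reduction builds the forest, which encodes the formula or graph being reduced. This leaves two possibilities open. First, a learner might almost never output a hard forest. Indeed, SAT solvers explain trained RFs quickly in practice [Izza and Marques-Silva, 2021]. Second, a forest is trained once and queried often, so one might compile it, or one of its decisions, into a small tractable form [Darwiche and Hirth, 2020; Ji and Darwiche, 2026].

This paper strengthens the theorem of Izza and Marques-Silva so as to exclude both as general remedies. In Theorem 1 the reduction chooses neither the forest, nor the training data, nor the instance to be explained. The data and the instance depend only on a size parameter, and the forest is whatever the learner returns. With overwhelming probability, this single prediction encodes all $\mathrm{D^P}$ questions up to a given size, and the candidate explanation selects among them. Theorem 2 shows that computing an AXp is also hard for trained forests.

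The proofs rest on one structural fact: on sparse images, all the learners considered rank the classes by the same explicit quadratic forms. Its derivation uses symmetrization, in the spirit of Minsky and Papert [1969], and the convergence of a forest to its expected vote [Breiman, 2001].

Section 2 fixes the definitions, and Section 3 establishes this fact. Sections 4 and 5 treat recognizing and computing AXps, respectively. Section 6 discusses the limits of the results.

## 2 Preliminaries

**Decision Tree and Random Forest Classifiers.** There are $m$ Boolean features and $K$ classes. A decision tree $T$ tests one feature at each internal node and has a class at each leaf. An RF $\mathfrak F$ consists of $M$ trees and predicts the class $\tau(\mathbf x)$ with the most votes. The rule for tied votes will never matter. We write $[E]$ for the truth value of $E$.

**Abductive explanations.** A set $\mathcal X$ of features is *sufficient* for $\mathbf v$ if $\tau(\mathbf x)=\tau(\mathbf v)$ whenever $\mathbf x$ agrees with $\mathbf v$ on $\mathcal X$. An AXp is a subset-minimal sufficient set. The *complete reason* [Darwiche and Hirth, 2020] can be identified with the monotone function $\mathcal X\mapsto[\mathcal X\text{ is sufficient}]$.

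**Training sets.** An *image* is an $n\times n$ array of *cells*, each made of $L=w\times w$ pixels. The $m=n^2L$ pixels are the features, and a pixel with value 1 is *lit*. A *grid* gives each class a partition of the cells into $n$ *lines* of $n$ cells. We use two grids.

* **Bars** ($K=2$). The lines of one class are the rows, and those of the other are the columns.
* **Slopes** ($K=9$). Here $n=8^d$, and the cells are the pairs $(\xi,\eta)\in\mathbb F_8^d\times\mathbb F_8^d$. One class consists of the rows $\{\xi=\beta\}$. For each slope $k\in\mathbb F_8$, a class consists of the lines $\{\eta=k\xi+\beta\}$. Slope 0 gives the columns.

Two distinct cells lie on at most one common line. If they lie on one, they are *collinear*. For each line, the training set contains $n$ copies of the image lit exactly on that line, labeled with its class.

**Learners.** A learner maps the training set to a random tree, and any resampling is part of the learner. A *trained* forest consists of $M$ independent runs. A learner is *admissible* for a grid if the following hold.

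* **(A1)** If permutations of the pixels and of the classes jointly preserve the training set, they preserve the distribution of the tree.
* **(A2)** Every leaf is reached by a training example of that leaf's class.
* **(A3)** For some integer $\kappa\ge1$, all large $n$ and all $w$, the expected training accuracy of the tree is at least $1/K+n^{-\kappa}$.

By *Breiman's learner* we mean the following procedure, run on the training set or on a bootstrap sample. At an impure node within the depth limit, draw a prescribed number of features (from 1 to $m$) uniformly at random. Among those that are not constant at the node, split on one that maximizes the decrease in Gini impurity or entropy. If all are constant, either stop or draw more. Leaves take the majority class, and all ties are broken uniformly at random.

**Margins.** The *count matrix* $a$ of an image lists the number of lit pixels in each cell. The *weight* $a(\ell)$ of a line is the sum of its entries. Let $P_k(a)$ be the sum of $a_ba_{b'}$ over the unordered pairs of distinct cells on a common line of class $k$. The *margin* of class $k$ over class $l$ is

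$$Q_{k,l}(a)=P_k(a)-P_l(a)=\tfrac12\sum_{\ell\text{ of class }k}a(\ell)^2-\tfrac12\sum_{\ell\text{ of class }l}a(\ell)^2 .$$

Margins are multilinear with integer coefficients. In particular, a margin attains its minimum over a box at a vertex. If $\ell_k,\ell_l$ are the lines of the two classes through a cell, then lighting one more pixel of that cell changes $Q_{k,l}$ by

$$a(\ell_k)-a(\ell_l). \tag{1}$$

Turning one off changes it by the opposite amount. We write $Q(a)=\frac12(\sum_i r_i^2-\sum_j c_j^2)$ for the margin of rows over columns, where $r_i$ and $c_j$ are the row and column sums.

**Example 1.** Suppose cells $(1,1)$, $(1,2)$ and $(2,1)$ have 2, 3 and 1 lit pixels, and the others have none. Then $Q=2\cdot3-2\cdot1=4$. Lighting a pixel of cell $(2,2)$ changes $Q$ by $r_2-c_2=-2$.

**Complexity.** We use three published results.

* Given circuits $\varphi$ and $\psi$, deciding whether $\varphi$ is satisfiable and $\psi$ is not is $\mathrm{D^P}$-complete [Papadimitriou and Yannakakis, 1984]. We take the circuits to be disjoint and built from NAND gates. Their *wires* are their inputs and gate outputs.
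* Three-dimensional matching is NP-complete [Karp, 1972].
* Monotone circuits detecting cliques of size $\frac14(t/\log t)^{2/3}$ in $t$-vertex graphs have size $\exp(\Omega((t/\log t)^{1/3}))$ [Alon and Boppana, 1987].

## 3 Votes of Trained RFs

This section applies to both grids. Let $T$ satisfy (A2). Then every node is reached by a training image. Training images are constant on cells, so no path tests two pixels of one cell.

Give each cell $b$ a variable $z_b$. Along a path, multiply a factor $z_b$ for each pixel of $b$ found lit and a factor $1-z_b$ for each found unlit. Summing over the paths to leaves of class $k$ gives a multilinear polynomial $p_{T,k}$.

Let $J(T)$ be the sum, over collinear pairs $\{b,b'\}$, of the coefficient of $z_bz_{b'}$ in $p_{T,k}$, where $k$ is the class of the line through the pair. Let $\mathrm{cor}(T)$ be the number of lines whose image $T$ classifies correctly. A constant tree has $\mathrm{cor}(T)=n$.

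**Lemma 1.** *If $T$ satisfies (A2), then $J(T)\ge\mathrm{cor}(T)-n\ge0$. The last inequality is strict if the 1-child of the root is an internal node.*

*Proof.* Suppose the blank image is tested in cells $b_1,b_2,\dots$ and reaches a leaf of class $k_0$. Let $T_t$ be the subtree on the 1-edge of the $t$-th test. Then

$$p_{T,k}=[k_0=k]+\sum_t z_{b_t}\prod_{u<t}(1-z_{b_u})\,\bigl(p_{T_t,k}-[k_0=k]\bigr).$$

The lines reaching $T_t$ pass through $b_t$. Hence they have distinct classes and share no other cell. By (A2), a test of $T_t$ in a cell $b'$ sends exactly one of them to its 1-child. That child is a leaf with this line's class, which we denote by $k(b')$.

So $T_t$ is a chain of $d_t\ge0$ tests ending in a leaf of some class $k_t$. By (A2), the line of class $k_t$ through $b_t$ avoids $b_1,\dots,b_{t-1}$ and all cells tested in $T_t$.

The quadratic part of the $t$-th summand is

$$z_{b_t}\Bigl(\sum_{b'\text{ tested in }T_t}\bigl([k(b')=k]-[k_t=k]\bigr)z_{b'}+\bigl([k_0=k]-[k_t=k]\bigr)\sum_{u<t}z_{b_u}\Bigr).$$

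No pair occurring here lies on a line of class $k_t$. Thus $J(T)=\sum_t(d_t+e_t)$, where $e_t$ counts the $u<t$ with $b_u$ on the line of class $k_0$ through $b_t$.

The subtree $T_t$ classifies $d_t+1$ lines correctly. The leaf of the blank image is correct on the lines of class $k_0$ that avoid every $b_t$, and there are $n-\sum_t[e_t=0]$ of these. Hence $\mathrm{cor}(T)-n=\sum_t(d_t+[e_t>0])$, which proves all the claims. ∎

**Proposition 1.** *Breiman's learner, with no depth limit or a limit of at least 2, is admissible for both grids with $\kappa=3$.*

*Proof.* (A1) and (A2) follow directly from its description. The sample contains all lines with probability at least $1-Kne^{-n}\ge\frac12$. In that case no pixel is constant at the root, so the root is split.

Its 1-child holds $K$ lines of different classes. A fraction $K(n-1)/n^2\ge1/n$ of the pixels is not constant there, so this child is split with probability at least $1/n$. By Lemma 1, $\mathbb E\,\mathrm{cor}(T)\ge n+1/(2n)$. The expected accuracy is therefore at least $1/K+1/(2Kn^2)$. ∎

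From now on, fix an admissible learner, let $n$ be large, and put $w=n^{\kappa+9}$ and $\lambda_0=n^{-\kappa-2}$. An image is *sparse* if at most $n^5$ pixels are lit.

**Lemma 2.** *If a sparse image $\mathbf x$ has count matrix $a$ with $Q_{k,l}(a)>0$, then*
$$\Pr[T(\mathbf x)=k]-\Pr[T(\mathbf x)=l]\ge\lambda_0/(2L^2).$$

*Proof.* Let $G_k=\mathbb E\,p_{T,k}$. By (A1), we may shuffle the pixels of $\mathbf x$ independently and uniformly within each cell. The pixels tested on a path lie in distinct cells and so become independent. Therefore $\Pr[T(\mathbf x)=k]=G_k(a/L)$.

A *symmetry* is a permutation of the cells that maps lines to lines and induces a permutation of the classes. We need two facts.

1. If $S$ is empty, a single cell, or a non-collinear pair, the symmetries fixing $S$ are transitive on the classes.
2. The symmetries are transitive on the pairs $(S,l)$ in which $S$ is a collinear pair and $l$ is not the class of its line.

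For bars, use transposition and permutations of rows and columns. Each $S$ in fact 1 can be moved onto the diagonal, where transposition fixes it.

For slopes, view a cell as a $2\times d$ matrix $Y$, and use the maps $Y\mapsto UYU'+Y_0$ with $U,U'$ invertible. Two cells are collinear exactly when their difference has rank one, and its column space is then the class. The classes are permuted by $U$ alone, and this action is 2-transitive. The matrix $U'$ can carry any difference to any other with the same column space. Both facts follow.

By (A1) and fact 1, the coefficients of $G_k$ on the constant, on linear terms and on non-collinear pairs do not depend on $k$. By fact 2, a collinear pair has one coefficient $\gamma$ when $k$ is the class of its line, and one coefficient $\gamma'$ otherwise. Since $\sum_kG_k=1$, we have $\gamma'=-\gamma/(K-1)$. Lemma 1 and (A3) give

$$Kn\tbinom n2\gamma=\mathbb E\,J(T)\ge Kn\cdot n^{-\kappa}.$$

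Hence $\lambda=\gamma-\gamma'\ge\lambda_0$, and $G_k-G_l$ equals $\lambda Q_{k,l}$ plus terms of degree at least 3.

On Boolean points $|G_k-G_l|\le1$. By Möbius inversion, its coefficients of degree $j$ are at most $2^j$ in absolute value. Put $\sigma=n^5/L\le\frac12$. At $z=a/L$, the terms of degree at least 3 contribute in absolute value at most

$$\sum_{j\ge3}\frac{(2\sigma)^j}{j!}\le2\sigma^3\le\frac{\lambda_0}{2L^2}.$$

The quadratic term is $\lambda Q_{k,l}(a)/L^2\ge\lambda_0/L^2$. ∎

Call a forest *faithful* if, on every sparse image, $Q_{k,l}>0$ implies that class $k$ gets more votes than class $l$.

**Lemma 3.** *A trained forest with $M\ge m^6$ trees is faithful with probability at least $1-2^{-m}$.*

*Proof.* By Lemma 2 and Hoeffding's inequality, a given image and pair of classes fail with probability at most $\exp(-M\lambda_0^2/(8L^4))$. This is at most $e^{-8m}$, since $M\ge mL^5$ and $L\lambda_0^2\ge64$. There are at most $K^22^m$ such choices. ∎

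Below, $\mathfrak F_n$ denotes a trained forest with $M\ge m^6$ trees. By the Borel–Cantelli lemma, with probability 1 all but finitely many $\mathfrak F_n$ are faithful.

## 4 Complexity of AXps for Trained RFs

The main difficulty is minimality. The forest cannot be modified, and yet every pixel fixed by the candidate explanation must be indispensable.

**Theorem 1.** *Let $\mathfrak F_n$ be trained on bars by an admissible learner, for $n$ divisible by 4. There are images $\mathbf v_n$ and sets $\mathcal X_n(\varphi,\psi)$, computable in deterministic time polynomial in $n$ without access to the forest, with the following property. For large $n$, with probability at least $1-2^{-m}$, all pairs $\varphi,\psi$ with at most $n/10$ wires in total satisfy*

$$\mathcal X_n(\varphi,\psi)\text{ is an AXp of }\mathfrak F_n\text{ for }\mathbf v_n\iff\varphi\text{ is satisfiable and }\psi\text{ is not}.$$

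*Consequently, with probability 1, the language $\{(1^n,\mathcal X):\mathcal X\text{ is an AXp of }\mathfrak F_n\text{ for }\mathbf v_n\}$ is $\mathrm{D^P}$-hard under deterministic polynomial-time many-one reductions.*

When the forest is supplied with the input, the problem is in $\mathrm{D^P}$ [Izza and Marques-Silva, 2021], so the bound is tight.

*Proof.* We prove the equivalence for every faithful forest. The last claim then follows by choosing $n$ beyond the finitely many exceptions. Let $n=4q$.

**A linear system.** We write equations in $y\in\{0,1\}^n$. Use a reference variable $y_1$, one variable per wire and one slack variable per gate. These are $y_1,\dots,y_h$, with $h\le n/5+1\le q-3$. Let $y_2$ be the output of $\psi$ and $y_o$ that of $\varphi$. For each gate $g=\mathrm{NAND}(u,u')$ with slack $s$, write

$$y_u+y_{u'}+2y_g-y_s+y_1=2.$$

Add $y_o+y_1=1$ and $y_{n-1}-y_n=0$. This gives at most $q-2$ equations, with coefficients and constants in $[-2,2]$. A *solution* satisfies them and has exactly $q$ ones. It is *bad* if $y_1+y_2=1$.

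When $y_1=0$, a gate equation can be met exactly when the gate is evaluated correctly. Complementing $y_1,\dots,y_h$ preserves the equations and the condition $y_1+y_2=1$. After these variables and the common value of $y_{n-1},y_n$ are set, between 1 and $q$ further ones are needed. They can be placed anywhere among more than $q$ unconstrained variables. Hence:

* **(S1)** A solution exists iff $\varphi$ is satisfiable. A bad solution exists iff both circuits are satisfiable.
* **(S2)** If solutions exist, every variable takes both values among them.

**A box of count matrices.** Put $C=25n$ and $H=5C$. Define affine functions $f_1,\dots,f_{3q}$ of $y$ as follows:

* $f_1=2(y_1+y_2-1)$;
* $f_2,\dots,f_q$ are $C$ times the left side minus the right side of each equation, padded with zeros;
* $f_{q+i}=-f_i$ and $f_{2q+i}=0$ for $1\le i\le q$.

Write $f_i=f_{i0}+\sum_jf_{ij}y_j$, so that every coefficient is at most $2C$ in absolute value. Let $\theta=(0,\dots,0,1,-1)$. For $i\le3q$, set

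$$a^-_{ij}=H+[j=1]f_{i0}-[i=3q]\theta_j,\qquad a^+_{ij}=3H+[j=1]f_{i0}+f_{ij}+[i=3q]\theta_j .$$

For $i>3q$, set $a^-_{ij}=a^+_{ij}=0$. In the first $3q$ rows, $0<a^-_{ij}<2H<a^+_{ij}<4H$ and $a^+_{ij}-a^-_{ij}\ge8C$. Since $\sum_if_i=0$, the column sums of $a^-$ and $a^+$ are $c_j^-=3qH-\theta_j$ and $c_j^+=9qH+\theta_j$.

We have $c_j^-+c_j^+=12qH$ and $\sum_jc_j^-c_j^+=108q^3H^2-2=3q(6qH)^2-2$. Expanding shows that every $a$ in the box $[a^-,a^+]$ satisfies

$$2Q(a)+2=\sum_{i\le3q}(r_i-6qH)^2+\sum_j(c_j-c_j^-)(c_j^+-c_j). \tag{2}$$

All terms on the right are nonnegative.

Let $a^y$ be the vertex that takes column $j$ from $a^+$ if $y_j=1$, and from $a^-$ otherwise. Its column terms in (2) vanish. With $|y|$ the number of ones, its first $3q$ rows satisfy

$$r_i-6qH=2H(|y|-q)+f_i(y)+2[i=3q](y_{n-1}-y_n). \tag{3}$$

We obtain three properties.

* **(B1)** For a solution $y$, $Q(a^y)=-1$ if $y$ is bad, and $Q(a^y)=3$ otherwise.
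* **(B2)** Every other vertex has $Q\ge C^2-1>4nH$.
* **(B3)** The only integer points of the box with $Q\le0$ are the $a^y$ with $y$ a bad solution.

For (B1), the right side of (2) equals $2f_1(y)^2$.

For (B2), a vertex not of the form $a^y$ has a column that mixes upper and lower entries, and that column contributes at least $64C^2$. At $a^y$ with $|y|\ne q$, rows 1 and $q+1$ together contribute at least $8H^2$. If $|y|=q$ and an equation fails, its two rows contribute at least $2C^2$.

For (B3), an integer $c_j$ strictly between $c_j^-$ and $c_j^+$ contributes more than 2. So a point with $Q\le0$ is some $a^y$, and (B1) and (B2) apply.

**The instance and the set.** Number the pixels of each cell from 1 to $L$. The image $\mathbf v_n$ lights pixels $1,\dots,2H$ in each cell of the first $3q$ rows. It depends only on $n$ and $w$. Its margin is $Q=24q^3H^2>0$, so it is classified as a row.

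Let $\mathcal X=\mathcal X_n(\varphi,\psi)$ contain all pixels except, in each cell $(i,j)$, those numbered in $(a^-_{ij},a^+_{ij}]$. The count matrices of the images that agree with $\mathbf v_n$ on $\mathcal X$ are exactly the integer points of the box. These images, and those one flip away, have at most $4Hn^2=500n^3$ lit pixels. So they are sparse, and whenever $Q\neq0$ its sign gives the prediction.

There are three cases.

i. *$\varphi$ is unsatisfiable.* By (S1) and (B2), $Q>4nH$ on the whole box. By (1), one flip changes $Q$ by at most $4nH$. So $\mathcal X$ remains sufficient after any one pixel is removed, and it is not an AXp.

ii. *Both circuits are satisfiable.* By (S1) and (B1), the box contains a point with $Q=-1$. So $\mathcal X$ is not sufficient.

iii. *$\varphi$ is satisfiable and $\psi$ is not.* Solutions exist and none is bad. So $Q\ge3$ on the box, and $\mathcal X$ is sufficient.

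It remains to prove minimality in case iii. Take a pixel $p\in\mathcal X$ in cell $(i,j)$.

* If $p$ is unlit in $\mathbf v_n$, use (S2) to pick a solution with $y_j=1$. At $a^y$ we have $c_j\ge9qH-1$. Also $r_i\le6qH+2$, by (3) or because row $i$ is empty.
* If $p$ is lit, then $i\le3q$. Pick a solution with $y_j=0$. At $a^y$ we have $c_j\le3qH+1$ and $r_i\ge6qH-2$.

In both cases, take an image with count matrix $a^y$ that agrees with $\mathbf v_n$ on $\mathcal X$, and flip $p$. By (1), $Q$ drops from 3 to at most $6-3qH<0$. So $\mathcal X\setminus\{p\}$ is not sufficient, and $\mathcal X$ is an AXp. ∎

The worst-case theorem follows, with two tests per tree and now with a forest that does not depend on the circuits.

**Corollary 1.** *There is a polynomial-time computable sequence of forests with two tests per tree for which the conclusions of Theorem 1 hold with certainty.*

*Proof.* For each class $k$ and each ordered pair $(p,p')$ of pixels in collinear cells, include the following tree. If $p$ is unlit, it predicts $k$. Otherwise, it predicts the class of the common line if $p'$ is lit, and the other class if not.

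A uniformly random tree of this forest satisfies (A1) and (A2). By Lemma 1 it satisfies (A3) with $\kappa=2$. The vote shares of the forest are exactly the probabilities in Lemma 2, so the forest is faithful. ∎

Since both the forest and the instance are fixed, preprocessing does not help either. Part (a) below is the standard non-compilability argument [Cadoli et al., 2002].

**Corollary 2.** *With probability 1, the forests of Theorem 1 have the following properties.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the pairs $(\mathfrak F_n,\mathbf v_n)$ have no representation of size polynomial in $n$ from which AXps can be recognized in polynomial time.*

*(b) Every monotone circuit for the complete reason of $\mathbf v_n$ has size $2^{n^{\Omega(1)}}$.*

*Proof.* In (a), the representation would serve as polynomial advice for a $\mathrm{D^P}$-hard language.

For (b), let $\varphi$ read a graph on $t=n^{\Omega(1)}$ vertices and a vertex set. It accepts if the set is a clique of the size in the Alon–Boppana bound. Let $\psi$ be a single input wire. Build $\mathcal X$ as above, with the extra equation $y_1=0$. Properties (B1)–(B3) still hold.

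Given a graph $\Gamma$, consider each wire $y_j$ that stands for a non-edge of $\Gamma$, and add to $\mathcal X$ all pixels of column $j$ that are unlit in $\mathbf v_n$. This caps the counts in that column at $2H$, and so excludes exactly those $a^y$ with $y_j=1$. By (B1) and (B3), the enlarged set is sufficient iff $\Gamma$ has no such clique.

A monotone circuit for the complete reason thus expresses the absence of a clique in terms of the non-edges. Exchanging AND and OR gates gives a monotone circuit that detects cliques. ∎

**Remarks.** Depth 2 and a polynomial number of trees are both needed in Theorem 1. If all trees have depth 1, the vote difference between two classes can be minimized feature by feature (cf. [Andriushchenko and Hein, 2019]). If no two trees test the same pixel, it can be minimized tree by tree. Either way, AXps are recognized in polynomial time.

An admissible tree has fewer than $Kn$ tests, so by symmetry it tests a given pixel with probability at most $Kn/m$. The probability that some two trees share a pixel is therefore at most $M^2m(Kn/m)^2=(KM/w)^2$. This tends to 0 when $M=o(w)$.

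Both theorems of this paper also hold when the forest averages the class frequencies of its leaves. Drawing each leaf's label from these frequencies gives a learner with the same expected vote, and the proofs of Proposition 1 and Lemma 3 are unchanged.

## 5 Computing AXps for Trained RFs

An algorithm that computes an AXp may return any one of them, so a lower bound has to control them all. We use additional classes as *guards*, which force almost every pixel into every AXp.

**Theorem 2.** *Let $\mathfrak F_n$ be trained on slopes by an admissible learner, for $n$ a power of 8. With probability 1, computing some AXp of $\mathfrak F_n$ for a given image is NP-hard. The reduction is deterministic, makes one query and does not read the forest.*

*Proof.* Assume that $\mathfrak F_n$ is faithful. We reduce from three-dimensional matching on $\{1,\dots,t\}^3$, with more than $t$ triples.

**Matching as a margin.** Put $\rho=t+2$ and $D=t\rho^2$. Let $B$ have $2t$ rows and, for each triple $(i,j,k)$, the column $e_i+(t+1)e_j+\rho e_{t+k}$. Every column sums to $2\rho$. For an integer matrix $0\le B'\le B$,

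$$2Q(B')+2D=\sum_{i\le2t}(r_i-\rho)^2+\sum_jc_j(2\rho-c_j)\ge0 .$$

Equality means that every column is empty or full and that all row sums equal $\rho$. The last $t$ rows then force exactly $t$ full columns, one per third coordinate. In each of the first $t$ rows, an equation $\alpha+(t+1)\beta=t+2$ with $0\le\alpha\le t$ forces $\alpha=\beta=1$. So $Q(B')=-D$ exactly when $B'$ selects a perfect matching. Otherwise $Q(B')\ge1-D$, and this includes $B'=B$.

Let $Z=2D$, and pick an integer $R$ with $Z\sqrt{D-1}<R<Z\sqrt D$. This interval has length greater than 1.

**A balanced matrix.** Call a cell $(\xi,\eta)$ *active* if $(\xi_1,\xi_2)\ne0$ and $(\eta_3,\eta_4)\ne0$. Its *type* is $(\xi_5,\eta_5)$. Choose six nonzero slopes as guards, and split them into two triples.

The form $s_k=\eta_5+k\xi_5$ is constant on each line of slope $k$. For a guard $k$, let $\alpha_k\ne0$ be the sum of the other two slopes in its triple. Then $\sum\alpha_ks_k=0$ over each triple.

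Let $\chi:\mathbb F_8\to\{\pm1\}$ be a nontrivial additive character. For each guard, choose $g_k:\mathbb F_8\to\mathbb Z$ with values $6,6,6,12,-6,-6,-6,-12$. Arrange that $g_k(s)$ has sign $\chi(\alpha_ks)$ in the first triple and $-\chi(\alpha_ks)$ in the second. Each $g_k$ has mean 0 and mean square 63. For the remaining nonzero slope, put $g_k=0$.

At any cell, the signs of the first triple multiply to $+1$ and those of the second to $-1$. So some $g_k(s_k)$ is positive and some is negative.

Let $a^\circ=63+\sum_{k\ne0}g_k(s_k)$ on active cells, where it lies between 1 and 135, and let $a^\circ=0$ elsewhere. Put $\nu=(63/64)^2n$. Along a line whose class is not $k$, the form $s_k$ is uniform and independent of activity. So the weights under $a^\circ$ are:

* $64\nu$ for the $63n/64$ rows and the $63n/64$ columns that contain active cells, and 0 for the other rows and columns;
* $(63+g_k(s_k))\nu$ for a line of slope $k\ne0$.

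The squared weights sum to $63\cdot64\,n\nu^2$ for the rows, for the columns and for each guard. For the remaining slope the sum is smaller. Moreover:

* **(W1)** Every cell lies on a guard line heavier than its row.
* **(W2)** Every active cell lies on a guard line lighter than its row.
* **(W3)** Every line of nonzero slope is heavier than a row without active cells.

**A perturbation.** Let $a'$ be the sum of the following pieces.

* The matrix $ZB$, placed on *work cells* whose $\xi$ and $\eta$ vanish in the first five coordinates. Its rows and columns go to distinct rows and columns of the grid. Let $W$ be its total.
* For each of the 63 nonzero types, one active cell of that type, with value $W$.
* For each guard $k$ and for $k=0$, two active cells that differ by $(e_6,ke_6)$. Their values are $W,-W$ for a guard, and $R,-R$ for $k=0$.

The sum $A$ of the absolute values is polynomial in the input and independent of $n$. Choose a polynomially large $n>9\cdot8^{10}A^2$.

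We can place the pieces so that cells of different pieces share no line. Add them one at a time, translating each by a vector that vanishes in the first five coordinates of $\xi$ and $\eta$. There are $n^2/8^{10}$ such translations, and each of at most $A^2$ pairs of cells forbids at most $9n$ of them.

Let $\mathbf v$ be an image with count matrix $a=na^\circ+a'\ge0$. All images below have at most $135n^3+A+1$ lit pixels and are sparse.

For every class, $\sum_\ell a^\circ(\ell)a'(\ell)=63\cdot64\,\nu W$. Indeed, the two cells of a signed pair cancel. Rows and columns collect $64\nu W$ from each of the 63 single cells and nothing from the work cells. A nonzero slope sees total value $W$ on each of the 64 types, over which $g_k(s_k)$ averages to 0. Hence

$$Q_{\mathrm{row},k}(a)=n^2Q_{\mathrm{row},k}(a^\circ)+Q_{\mathrm{row},k}(a').$$

The work cells contribute between 0 and $W^2/2$ to each $P_k(a')$. A signed pair contributes $-W^2$ or $-R^2$, to its own class only. So the margin of the rows at $\mathbf v$ is:

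* between $W^2/2$ and $3W^2/2$ over each guard;
* at least $n^2-W^2/2>0$ over the remaining nonzero slope;
* $R^2+Z^2Q(B)>0$ over the columns.

Thus $\mathbf v$ is classified as a row.

**The explanations.** Let $\mathcal X_0$ contain all pixels except the lit pixels of the work cells. Consider any image that agrees with $\mathbf v$ on $\mathcal X_0$. Its line weights are within $A$ of those under $na^\circ$. So each comparison in (W1)–(W3) holds for it with a gap of at least $n-2A>2W^2$.

Flip one pixel of $\mathcal X_0$ in $\mathbf v$. If it was unlit, use (W1). If it was lit, its cell is active, so use (W2). By (1), the margin over some guard drops by more than $2W^2$ and becomes negative. Hence every sufficient set contains $\mathcal X_0$.

Now turn off pixels of the work cells, one at a time. By (W3) and (1), the margins over the nonzero slopes only increase. The rows and columns through the work cells contain no other lit pixels. So the margin over the columns is $R^2+Q(\tilde B)$, where $0\le\tilde B\le ZB$ is what remains on the work cells.

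This margin is minimized at a vertex $\tilde B=ZB'$. The minimum is $R^2-Z^2D<0$ if a perfect matching exists, and at least $R^2-Z^2(D-1)>0$ otherwise.

If there is no matching, $\mathcal X_0$ is therefore the only AXp. If there is one, $\mathcal X_0$ is not sufficient. Comparing any AXp with $\mathcal X_0$ decides the instance. ∎

## 6 Conclusion

The $\mathrm{D^P}$-hardness of recognizing AXps does not depend on hand-built forests. It arises almost surely when any admissible learner is trained on one elementary dataset, it concerns a single fixed prediction, and it survives preprocessing. With nine classes, computing one AXp is hard as well.

These results are asymptotic and do not conflict with the observed efficiency of SAT-based explainers. The polynomials have large degree, the training sets are exactly symmetric, and the explained images are unlike the training images. Two questions remain open: whether Theorem 2 holds with two classes, and whether hardness persists for instances drawn from the training distribution.
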